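# Nuclear Norm Regularization over a Box Requires Exponential Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang, Jin and Zhou (2015) run stochastic proximal gradient descent on factored $m\times n$ matrices, over the whole space or a Frobenius norm ball, and ask which other domains allow this. We show that over an entrywise box, no method with feasible low-rank iterates can approach their convergence rates. For objectives with rank-one stochastic gradients, the worst-case error of the best feasible matrix of rank $r$ is $\Theta(1/\log r)$. With an added strongly convex quadratic term it is $\Theta(1/\log^2 r)$. Over the ball, these errors are $O(1/\sqrt r)$ and $O(1/r)$. The lower bounds hold for regularization parameters up to order $r^{-1/2-\gamma}$, for any fixed $\gamma>0$, and the exponent $1/2$ is optimal. On an explicit $n\times n$ problem, accuracy of order $1/\log^2 n$ already requires rank above $n/4$. As a consequence, weak regularity with a bounded approximating matrix has rank complexity $2^{\Theta(1/\epsilon)}$.

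## 1 Introduction

Low-rank factorization is the usual way to fit a large matrix optimization problem into memory (Avron et al., 2012; Yurtsever et al., 2017). A matrix of rank $r$ takes $O((m+n)r)$ numbers, so the space cost of such a method is set by the rank it needs for a given accuracy. When the domain is described by singular values, this rank is polynomial in the inverse accuracy (see, e.g., Jaggi, 2013). It can be much smaller under an eigengap or restricted isometry condition (Garber, 2020; McRae, 2024).

Here we determine the required rank when the *entries* are constrained. We consider
$$
\min_{W\in\mathcal W}\;F(W)=f(W)+\lambda\|W\|_* \tag{1}
$$
with $f$ convex, over the box
$$
\mathcal B_R=\left\{W\in\mathbb R^{m\times n}:\ |W_{ij}|\le R/\sqrt{mn}\ \text{ for all } i,j\right\}.
$$
This box is inscribed in the Frobenius norm ball of radius $R$. Entrywise bounds are routinely combined with the nuclear norm in matrix completion (Negahban and Wainwright, 2012; Davenport et al., 2014).

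Our starting point is the work of Zhang et al. (2015), who solve (1) by stochastic proximal gradient descent (SPGD) with low-rank stochastic gradients. Their rates, $O(\log T/\sqrt T)$ in the convex case and $O(\log T/T)$ in the strongly convex case, apply to any bounded convex domain. Their factored update covers only the whole space and the Frobenius norm ball, and they leave other domains open. An entrywise projection can obviously raise the rank. That observation, however, does not exclude a different update with low-rank iterates and similar rates.

The closest mathematical results concern weak regularity. Frieze and Kannan (1999) approximate any matrix with entries in $[-1,1]$, to error $\epsilon$ in normalized cut norm, by a matrix of rank $O(\epsilon^{-2})$ whose entries may be large. Averaging over a partition keeps the entries in $[-1,1]$, at rank $2^{O(\epsilon^{-2})}$. Partitions need exponentially many parts (Lovász and Szegedy, 2007), in fact $2^{\Omega(\epsilon^{-2})}$ (Conlon and Fox, 2012). These lower bounds do not apply to general bounded matrices of low rank. Exponential rank bounds are also known in communication complexity (Razborov, 2003; Klivans and Sherstov, 2010), where they are stated for matrices that approximate a target in every entry.

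We prove matching bounds on the least error that a feasible matrix of rank $r$ can have in (1). Let $G$ bound the stochastic gradients and let $\mu$ be the strong convexity parameter. The worst cases over objectives and dimensions, and in the second row also over $R$, compare as follows.

| | Frobenius norm ball | Box |
|---|---|---|
| Convex, small $\lambda$ | $O(GR/\sqrt r)$ | $\Theta(GR/\log r)$ |
| Strongly convex, small $\lambda$ | $O(G^2/(\mu r))$ | $\Theta(G^2/(\mu\log^2 r))$ |
| Rank at which the regularizer takes effect | at most $\lceil G/\lambda\rceil$ | $(G/\lambda)^{2\pm o(1)}$ |

The lower bounds concern all feasible matrices, so they hold for every algorithm. A method whose $T$-th iterate is feasible and has rank polynomial in $T$ cannot guarantee a rate better than $1/\log T$. For bounded weak regularity, we close the gap between $\Omega(\epsilon^{-2})$ and $2^{O(\epsilon^{-2})}$, the best earlier bounds known to us. The answer is $2^{\Theta(1/\epsilon)}$.

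## 2 The Construction

Throughout, $\|\cdot\|_2$ is the spectral norm, $\log$ has base two, and $C$ denotes an absolute constant that may change from line to line. We study
$$
\Delta_r=\min_{W\in\mathcal W,\ \operatorname{rank}(W)\le r}F(W)\;-\;\min_{W\in\mathcal W}F(W).
$$

### 2.1 Objectives with Rank-One Stochastic Gradients

**Definition (Admissible objective).** The function $f$ is admissible if
$$
f(W)=g(W)+\frac\mu2\|W\|_F^2,\qquad 0\le\mu\le G/R,
$$
where $g:\mathbb R^{m\times n}\to\mathbb R$ is convex and has, at every $W$, a stochastic subgradient $\widehat G$ of rank at most one with $\mathrm E\|\widehat G\|_F^2\le G^2$.

The condition on $g$ is equivalent to
$$
|g(W)-g(W')|\le G\|W-W'\|_2\quad\text{for all }W,W'. \tag{2}
$$
In one direction, $\|\mathrm E\widehat G\|_*\le\mathrm E\|\widehat G\|_F\le G$, which gives (2). In the other, (2) forces every subgradient $Z=\sum_i\sigma_iu_iv_i^\top$ to satisfy $\|Z\|_*\le G$. We can then output $\|Z\|_*u_iv_i^\top$ with probability $\sigma_i/\|Z\|_*$.

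This class suits SPGD well. On $\mathcal B_R$, the stochastic gradient $\widehat G+\mu W$ has second moment at most $4G^2$, and a step along it raises the rank by at most one.

### 2.2 Orthogonally Invariant Domains

For comparison, we recall the standard argument for a closed convex domain that lies in the Frobenius norm ball of radius $R$ and is invariant under left and right orthogonal multiplication.

Let $W_*$ be optimal, and soft-threshold its singular values at $\tau=\sigma_{r+1}(W_*)\le R/\sqrt r$. The result is feasible and has rank at most $r$. By (2), the objective increases by at most $G\tau-\lambda r\tau-\mu r\tau^2/2$. Hence
$$
\Delta_r\le\min\left\{\frac{GR}{\sqrt r},\ \frac{G^2}{2\mu r}\right\},\qquad\text{and}\qquad\Delta_r=0\ \text{ if }\lambda\ge G/r. \tag{3}
$$
On these domains the proximal update acts only on singular values (Lewis, 1995). This includes the spectral norm ball, the example named by Zhang et al. (2015).

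### 2.3 Construction of the Hard Objective

Fix $k\ge1$ and let $m,n$ be multiples of $2^k$. Label the rows by vectors $x\in\{\pm1\}^k$, using every label equally often. Label the columns by $y\in\{\pm1\}^k$ in the same way. Define
$$
A_{xy}=\frac1k\sum_{l=1}^kx_ly_l,\qquad g_k(W)=-\frac{G}{\sqrt{mn}}\langle A,W\rangle. \tag{4}
$$
For a uniformly random $l$, the matrix with entries $-Gx_ly_l/\sqrt{mn}$ is a rank-one stochastic gradient of $g_k$ with Frobenius norm $G$.

The sign pattern of $A$ is the Gap-Hamming matrix (see Chakrabarti and Regev, 2012). Lovász and Szegedy (2007) use its spherical analogue in their bound for partitions.

## 3 Analysis

Our main result shows that over the box, the error decreases only logarithmically with the rank.

**Theorem 1.** *For every $\gamma\in(0,1]$ there is $c_\gamma>0$ such that the following holds. Let $r\ge4$, $L=32\lceil\log r\rceil$ and $k=L^2$, and let $m,n$ be multiples of $2^k$. Take $\mathcal W=\mathcal B_R$ and $g=g_k$. If*
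$$
0\le\lambda\le c_\gamma G\,r^{-1/2-\gamma}\qquad\text{and}\qquad0\le\mu R\le\frac{G}{5L},
$$
*then*
$$
\Delta_r\ge c_\gamma\frac{GR}{\log r}.
$$
*In particular, for $\mu>0$ and $R=G/(5\mu L)$, we have $\Delta_r\ge c_\gamma G^2/(240\mu\log^2r)$.*

For $\gamma<1/2$ and large $r$, the theorem allows $\lambda$ far above $G/r$, where the error (3) over the ball is zero. The next theorem shows that both rates, and the exponent $1/2$, are optimal.

**Theorem 2.** *Let $\mathcal W=\mathcal B_R$. For all $m,n$, all $r\ge2$, all $\lambda\ge0$ and every admissible $f$,*
$$
\Delta_r\le C\min\left\{\frac{GR}{\log r},\ \ \frac{G^2}{\mu\log^2r},\ \ GR\left(\frac{G^2}{\lambda^2r}\right)^{1/9}\right\},
$$
*where a term with zero denominator is omitted.*

Theorem 1 uses matrices of dimension $r^{O(\log r)}$. At a slightly finer accuracy, the same objective forces the rank to be proportional to the dimension. This also happens when nonnegativity is added to the Frobenius norm ball.

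**Theorem 3.** *Let $k\ge3$, $r=2^{k-2}$ and $f=g_k$, and let $m,n$ be multiples of $2^k$. Consider either of the following cases.*

1. *$k$ is odd, $\mathcal W=\mathcal B_R$, and $\epsilon_k=1/(8k^2)$.*
2. *$k$ is even, $\mathcal W=\{W: W_{ij}\ge0,\ \|W\|_F\le R\}$, and $\epsilon_k=1/(12k^{5/2})$.*

*If $0\le\lambda\le G\epsilon_k2^{-k/2}$, then $\Delta_r\ge GR\epsilon_k$.*

This has a direct consequence for SPGD. Take $m=n=2^k$ in the first case. For step sizes $c/\sqrt t$, diameter $D$ and iterates of rank at most $n$, the analysis of Zhang et al. (2015) bounds the expected error of the $T$-th iterate by
$$
\left(\frac{D^2}c+c\left(G^2+16n\lambda^2+4\lambda G\sqrt n\right)\right)\frac{2+\ln T}{\sqrt T}.
$$
With $D=2R$ and $c=R/G$, this is at most $25GR(2+\ln T)/\sqrt T$. By Markov's inequality, after $O(\log^4n\,(\log\log n)^2)$ steps the iterate has rank above $n/4$ with probability at least $1/2$. Its factors then occupy $\Omega(mn)$ space.

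Finally, we state the consequence for weak regularity. The cut norm $\|X\|_\square$ is the largest absolute value of the sum of the entries of a submatrix of $X$.

**Corollary 4.** *Let $\rho(\epsilon)$ be the least $r$ such that every $M\in[-1,1]^{m\times n}$, of any size, admits $M'\in[-1,1]^{m\times n}$ of rank at most $r$ with $\|M-M'\|_\square\le\epsilon mn$. Then $\rho(\epsilon)=2^{\Theta(1/\epsilon)}$ as $\epsilon\to0$. The same holds for the requirement $\|M-M'\|_2\le\epsilon\sqrt{mn}$. Both statements remain true if $M'$ may have entries in $[-B,B]$, for any fixed $B\ge1$.*

**Normalization.** In the proofs we substitute $W=RM/\sqrt{mn}$ and divide the objective by $GR$. We write
$$
|M|_2=\frac{\|M\|_2}{\sqrt{mn}},\qquad|M|_F=\frac{\|M\|_F}{\sqrt{mn}},\qquad|M|_*=\frac{\|M\|_*}{\sqrt{mn}},
$$
and we rename $\mu R/G$ and $\lambda/G$ as $\mu$ and $\lambda$. The box becomes $\mathcal B=[-1,1]^{m\times n}$, and the objective becomes
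$$
F(M)=g(M)+\frac\mu2|M|_F^2+\lambda|M|_*,
$$
where $0\le\mu\le1$ and $g$ is $1$-Lipschitz for $|\cdot|_2$.

The symbol $\circ$ denotes the entrywise product, and scalar functions act on matrices entrywise. We write $\operatorname{avg}[\cdot]$ for the average over all entries, and products and powers inside it are entrywise. Thus $g_k(M)=-\operatorname{avg}[AM]$. The norms $|\cdot|_2$ and $|\cdot|_*$ are dual under this pairing.

We also use the standard factorization formula
$$
|M|_*=\min_{M_{ij}=\langle a_i,b_j\rangle}\Big(\frac1m\sum_i\|a_i\|^2\Big)^{1/2}\Big(\frac1n\sum_j\|b_j\|^2\Big)^{1/2}. \tag{5}
$$
The singular value decomposition attains the minimum with both averages equal to $|M|_*$. It assigns equal vectors to equal rows, and to equal columns.

### 3.1 Proof of Theorem 1

We first show that a bounded matrix of low rank is almost uncorrelated with $A$. We then improve any such matrix at a small cost in nuclear norm. The first step follows the approach of Razborov (2003), who converts a trace norm bound into a univariate polynomial of low degree.

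**Lemma 5.** *Let $A$ be as in (4). If $M\in\mathcal B$ has rank at most $r$, where $r\ge4$, then $|\operatorname{avg}[AM]|\le2\log r/k$.*

*Proof.* For $J\subseteq\{1,\dots,k\}$, let $\chi_J(x)=\prod_{l\in J}x_l$ and $c_J=\operatorname{avg}[M\chi_J(x)\chi_J(y)]$. After scaling, the characters form orthonormal families on the rows and on the columns. Therefore
$$
\sum_J|c_J|\le|M|_*\le\sqrt r\,|M|_F\le\sqrt r.
$$
Consider the polynomial
$$
\phi(z)=\operatorname{avg}\Big[M\prod_{l=1}^k(1+zx_ly_l)\Big]=\sum_Jc_Jz^{|J|}.
$$
For $z\in[-1,1]$ the product is nonnegative and has average one, so $|\phi(z)|\le1$. Moreover, $\phi'(0)=k\operatorname{avg}[AM]$.

Let $p$ be the truncation of $\phi$ to degree $d=\lfloor\log\sqrt r\rfloor\ge1$. On $[-1/2,1/2]$ we have $|\phi-p|\le\sqrt r\,2^{-d-1}\le1$, and so $|p|\le2$ there. Bernstein's inequality states that $|q'(0)|\le d\max_{[-1,1]}|q|$ for every polynomial $q$ of degree at most $d$. Applied to $q(z)=p(z/2)$, it gives
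$$
|\phi'(0)|=|p'(0)|\le4d\le2\log r.\qquad\blacksquare
$$

Now fix $M\in\mathcal B$ of rank at most $r$, and put $s=LA=\sqrt kA$. A uniformly random entry of $s$ is a normalized sum of $k$ independent signs. Hence
$$
\operatorname{avg}[s^2]=1,\qquad\operatorname{avg}[s^4]\le3,\qquad\operatorname{avg}[|s|^3]\le\sqrt3. \tag{6}
$$
Lemma 5 gives $\operatorname{avg}[sM]\le2\log r/L\le1/16$.

For a parameter $\beta\in(0,1/2]$, define
$$
H=\sin(\beta s),\qquad b=\beta^2+\tfrac14H\circ H,\qquad M'=(1-b)\circ M+\beta H.
$$
In every entry, $\beta|H|\le b$ and $0<b\le1/2$. Each entry of $M'$ is thus a convex combination of the corresponding entries of $M$ and $\beta H/b$, both of which lie in $[-1,1]$. So $M'\in\mathcal B$. We compare the three terms of the objective at $M$ and $M'$.

*Linear term.* From $u\sin u\ge u^2-u^4/6$ and (6),
$$
\operatorname{avg}[\beta sH]\ge\beta^2-\beta^4/2\ge\tfrac78\beta^2.
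$$
Since $|H|\le\beta|s|$ entrywise,
$$
\operatorname{avg}[sbM]\le\beta^2\operatorname{avg}[sM]+\tfrac{\beta^2}4\operatorname{avg}[|s|^3]\le\Big(\tfrac1{16}+\tfrac{\sqrt3}4\Big)\beta^2\le\tfrac12\beta^2.
$$
Subtracting and dividing by $L$ gives
$$
g_k(M)-g_k(M')\ge\frac{3\beta^2}{8L}. \tag{7}
$$

*Quadratic term.* By convexity of the square, $(M'_{ij})^2\le M_{ij}^2+b_{ij}$. We have $\operatorname{avg}[b]\le5\beta^2/4$ and $\mu\le1/(5L)$, so
$$
\frac\mu2\left(|M'|_F^2-|M|_F^2\right)\le\frac{\beta^2}{8L}. \tag{8}
$$

*Nuclear norm.* For any $X$, the matrix $A\circ X$ is an average of $k$ matrices obtained from $X$ by changing signs of rows and columns. Thus $|A\circ X|_*\le|X|_*$. The power series of $H=\sin(\beta LA)$ then gives $|H\circ X|_*\le\sinh(\beta L)|X|_*$. Taking $X$ to be the all-ones matrix gives $|H|_*\le\sinh(\beta L)$. Since $M'=(1-\beta^2)M-\frac14H\circ H\circ M+\beta H$ and $|M|_*\le\sqrt r$,
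$$
|M'|_*-|M|_*\le\tfrac14\sinh^2(\beta L)\sqrt r+\beta\sinh(\beta L)\le e^{2\beta L}\sqrt r. \tag{9}
$$

Together, (7), (8) and (9) yield
$$
F(M)-\min_{\mathcal B}F\ \ge\ F(M)-F(M')\ \ge\ \frac{\beta^2}{4L}-\lambda\sqrt r\,e^{2\beta L}. \tag{10}
$$
Choose $\beta=\gamma\ln r/(4L)$. As $L\le48\log r\le70\ln r$, we have $\gamma/280\le\beta\le1/2$. The first term on the right of (10) is therefore at least $\gamma^2/(280^3\ln r)$. The subtracted term is at most
$$
c_\gamma r^{-\gamma/2}\le\frac{2c_\gamma}{\gamma\ln r}.
$$
With $c_\gamma=\gamma^3/(4\cdot280^3)$, the right side of (10) is at least $c_\gamma/\log r$. The last claim of the theorem follows from $5L\le240\log r$. $\blacksquare$

### 3.2 Proof of Theorem 2

We first find a nearly optimal feasible matrix of moderate nuclear norm, and then reduce its rank.

For the first step we smooth the exact solution by a random perturbation, as in Kalai and Vempala (2005). The perturbation has a band-limited density. This lets us bound the nuclear norm by the tensor power expansion of Krivine (1979).

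**Lemma 6.** *Let $|Z|_*\le1$, $\omega>0$, and $\ell(M)=\frac\mu2|M|_F^2-\operatorname{avg}[ZM]$. There is $M\in\mathcal B$ with*
$$
|M|_*\le7e^{\omega}\qquad\text{and}\qquad\ell(M)-\min_{\mathcal B}\ell\le\min\left\{\frac{35}\omega,\ \frac{300}{\mu\omega^2}\right\}.
$$

*Proof.* By (5), we can write $Z_{ij}=\langle a_i,b_j\rangle$, where both families have mean squared norm at most one. Let $p_i$ be the least power of two that is at least $\max(1,\|a_i\|)$, and define $q_j$ from $b_j$ in the same way. Since $p_i^2\le1+4\|a_i\|^2$, the mean of $p_i^2$ is at most $5$. The same holds for $q_j^2$.

Let $\xi$ have the Jackson density
$$
\kappa(u)=\frac3{8\pi}\left(\frac{\sin(u/4)}{u/4}\right)^4,\qquad\text{for which }\ \mathrm E\,\xi^2=12.
$$
Bernstein's inequality in $L^1$ states that differentiation does not increase the $L^1(\mathbb R)$ norm of an integrable entire function of exponential type at most one (Boas, 1954, Chapter 11). Hence $\|\kappa^{(d)}\|_{L^1}\le1$ for all $d\ge0$.

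Define $h(v)=\max_{|w|\le1}(vw-\mu w^2/2)$ and let $w(v)$ be a maximizer. Explicitly, $w(v)$ is $v/\mu$ clipped to $[-1,1]$ if $\mu>0$, and $\operatorname{sign}(v)$ if $\mu=0$. Then $\min_{\mathcal B}\ell=-\operatorname{avg}[h(Z)]$. Set
$$
M_{ij}=\mathrm E\,w(Z_{ij}+\zeta_{ij}),\qquad\zeta_{ij}=p_iq_j\xi/\omega.
$$
Clearly $M\in\mathcal B$.

*Objective value.* For $v'=v+\zeta$ we have $h(v')\ge h(v)+\zeta w(v)$. Therefore
$$
\begin{aligned}
h(v)-\left(vw(v')-\tfrac\mu2w(v')^2\right)&=h(v)-h(v')+\zeta w(v')\\
&\le\zeta\,\big(w(v')-w(v)\big)\le\min\{2|\zeta|,\ \zeta^2/\mu\}.
\end{aligned}
$$
Take expectations, apply Jensen's inequality to the concave function $w\mapsto vw-\mu w^2/2$, and average over the entries. The average of $\mathrm E\,\zeta_{ij}^2$ is at most $25\cdot12/\omega^2=300/\omega^2$. Since $2\sqrt{300}<35$, the bound on $\ell(M)$ follows.

*Nuclear norm.* Consider the block formed by the $m_p$ rows with $p_i=p$ and the $n_q$ columns with $q_j=q$. On this block, $M_{ij}=\psi(t_{ij})$, where
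$$
t_{ij}=\langle a_i/p,\ b_j/q\rangle,\qquad\psi(t)=\int w(pqu)\,\omega\,\kappa\big(\omega(u-t)\big)\,du.
$$
Since $|w|\le1$, we have $\sup|\psi^{(d)}|\le\omega^d$. So $\psi$ equals its Taylor series at zero, and the absolute values of its coefficients sum to at most $e^\omega$.

Next, $t_{ij}^d=\langle(a_i/p)^{\otimes d},(b_j/q)^{\otimes d}\rangle$ is an inner product of vectors of norm at most one. By (5), the block of $M$, padded with zeros, has $|\cdot|_*$ norm at most $e^\omega\sqrt{m_pn_q/(mn)}$. The Cauchy–Schwarz inequality over $p\in\{1,2,4,\dots\}$ gives
$$
\sum_p\sqrt{\frac{m_p}m}\le\Big(\sum_p\frac{p^2m_p}m\Big)^{1/2}\Big(\sum_pp^{-2}\Big)^{1/2}\le\sqrt{\frac{20}3},
$$
and likewise for the columns. Summing over the blocks yields $|M|_*\le\frac{20}3e^\omega$. $\blacksquare$

The second step is the following lemma, which is proved in Appendix A.

**Lemma 7.** *Let $M\in\mathcal B$ satisfy $|M|_*\le S$, where $S\ge1$. For every $r\ge1$ there is $M'\in\mathcal B$ of rank at most $r$ with $F(M')\le F(M)+C(S^2/r)^{1/9}$.*

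We begin with the third bound of the theorem. If $\lambda\ge1$, the zero matrix is optimal, because $g(0)-g(M)\le|M|_2\le\lambda|M|_*$. If $0<\lambda<1$, a minimizer $M_*$ satisfies $F(M_*)\le F(0)$, so
$$
\lambda|M_*|_*\le g(0)-g(M_*)\le1.
$$
Lemma 7 with $S=1/\lambda$ then gives
$$
\Delta_r\le C(\lambda^2r)^{-1/9}. \tag{11}
$$

For the first two bounds, put $\epsilon=\min\{1/\log r,\ 1/(\mu\log^2r)\}$. As $\mu\le1$, we have $\epsilon\ge1/\log^2r$. If $\lambda\ge r^{-1/4}$, then (11) gives $\Delta_r\le Cr^{-1/18}\le C\epsilon$.

Suppose instead that $\lambda<r^{-1/4}$. Let $S=7r^{1/8}$, and let $\bar M$ minimize $f$ over the compact convex set
$$
\mathcal K=\{M\in\mathcal B:\ |M|_*\le S\}.
$$
By first-order optimality, $g$ has a subgradient $-Z$ at $\bar M$, with respect to the pairing $\operatorname{avg}$, such that $\bar M$ also minimizes
$$
\ell(M)=\tfrac\mu2|M|_F^2-\operatorname{avg}[ZM]
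$$
over $\mathcal K$. The Lipschitz property gives $|Z|_*\le1$. The subgradient inequality gives $f(\bar M)-f(M)\le\ell(\bar M)-\ell(M)$ for every $M$. Lemma 6 with $\omega=\frac18\ln r$ now shows
$$
f(\bar M)-\min_{\mathcal B}f\le\min_{\mathcal K}\ell-\min_{\mathcal B}\ell\le C\epsilon.
$$
Apply Lemma 7 to $\bar M$ and use $\min_{\mathcal B}f\le\min_{\mathcal B}F$. We obtain
$$
\Delta_r\le C\epsilon+\lambda S+C(S^2/r)^{1/9}\le C\epsilon+7r^{-1/8}+Cr^{-1/12}\le C\epsilon.\qquad\blacksquare
$$

### 3.3 Proof of Theorem 3

Like Klivans and Sherstov (2010), we use the Fourier spectrum of majority to bound rank. If a matrix $M_0$ has entries $\varphi(x\circ y)$, then $M_0=\sum_J\widehat\varphi(J)\chi_J(x)\chi_J(y)$. Its rank is thus at most $2^k$, and the singular values of $M_0/\sqrt{mn}$ are the numbers $|\widehat\varphi(J)|$, padded with zeros.

For $k=2h+1$ and $|J|=2i+1$, the majority function satisfies (O'Donnell, 2014, Section 5.3)
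$$
|\widehat{\mathrm{Maj}}_k(J)|=\frac{\binom hi}{\binom{2h}{2i}}\cdot\frac{\binom{2h}h}{4^h}.
$$
Induction on $i$ gives $\binom{2i}i\ge4^i/\sqrt{4i+1}$, and we have $(4i+1)(4h-4i+1)\le k^2$. Therefore
$$
\widehat{\mathrm{Maj}}_k(J)^2=\frac{\binom{2i}i\binom{2h-2i}{h-i}}{16^h}\cdot\frac{\binom{2h}h}{\binom{2h}{2i}}\ge\frac1{k4^h}=\frac2{k2^k}. \tag{12}
$$
Let $M$ be feasible with rank at most $2^{k-2}$.

*Case 1.* Take $M_0=\operatorname{sign}(A)$. There are $2^{k-1}$ sets of odd size, so (12) and the Eckart–Young theorem give $|M-M_0|_F^2\ge1/(2k)$. In every entry, $|A|\ge1/k$ and $|M_0-M|\le2$. Hence
$$
\operatorname{avg}[A(M_0-M)]=\operatorname{avg}\big[|A|\,|M_0-M|\big]\ge\frac{|M-M_0|_F^2}{2k}\ge2\epsilon_k.
$$

*Case 2.* For $z\in\{\pm1\}^k$, let $u(z)=\sum_lz_l$ and $\varphi=\max(u,0)=(u+|u|)/2$. Take $M_0=\sqrt{2/k}\,\varphi(x\circ y)$, which is nonnegative and has $|M_0|_F=1$.

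Every odd integer $v$ satisfies $(|v+1|-|v-1|)/2=\operatorname{sign}(v)$. So for $J$ of even size and $l\in J$,
$$
\widehat\varphi(J)=\tfrac12\widehat{\mathrm{Maj}}_{k-1}(J\setminus\{l\}).
$$
By (12), $\widehat\varphi(J)^2\ge1/(k2^k)$. This also holds for $J=\emptyset$, because (6) and Hölder's inequality give $\mathrm E|u|\ge\sqrt{k/3}$. The Eckart–Young theorem now yields $|M-M_0|_F^2\ge1/(2k^2)$.

We have $\operatorname{avg}[AM_0]=1/\sqrt{2k}$, and $A\le M_0/\sqrt{2k}$ entrywise. Since $M\ge0$ and $|M|_F\le1$,
$$
\operatorname{avg}[A(M_0-M)]\ge\frac{1-\operatorname{avg}[M_0M]}{\sqrt{2k}}\ge\frac{|M-M_0|_F^2}{2\sqrt{2k}}\ge2\epsilon_k.
$$

In both cases $M_0$ is feasible and $\lambda|M_0|_*\le\lambda2^{k/2}\le\epsilon_k$. It follows that $F(M)-F(M_0)\ge\epsilon_k$. $\blacksquare$

### 3.4 Proof of Corollary 4

Since $\|X\|_\square\le\sqrt{mn}\,\|X\|_2$, it suffices to prove the upper bound for the spectral norm and the lower bound for the cut norm. The upper bound is Theorem 2 with $g(X)=|X-M|_2$ and $\lambda=\mu=0$.

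For the lower bound, fix $r\ge4$, and take $k=\lceil8B\log r\rceil^2$ and $M=\operatorname{sign}(A)$. By (6) and Hölder's inequality, $\operatorname{avg}[AM]\ge1/\sqrt{3k}$. If $M'$ has rank at most $r$ and entries in $[-B,B]$, then Lemma 5 applied to $M'/B$ gives
$$
\operatorname{avg}[A(M-M')]\ge\frac1{\sqrt{3k}}-\frac{2B\log r}k\ge\frac1{4\sqrt k}.
$$
The matrix $A$ is an average of rank-one sign matrices, and each of these is constant on four submatrices. So the left side is at most $4\|M-M'\|_\square/(mn)$. We conclude that $\|M-M'\|_\square\ge mn/(CB\log r)$. $\blacksquare$

## 4 Conclusion

The low-rank approach of Zhang et al. (2015) extends to orthogonally invariant domains, but no change of update extends it to the box with comparable guarantees. There the worst-case error at rank $r$ is $\Theta(1/\log r)$ for convex objectives and $\Theta(1/\log^2r)$ for strongly convex ones. The regularizer restores polynomial accuracy only when $\lambda$ reaches about $G/\sqrt r$.

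These bounds concern the rank of feasible matrices. They do not exclude compact nonlinear representations, such as the entrywise clipping of a low-rank matrix used by Trevisan et al. (2009). Theorem 2 shows that good low-rank points exist, but gives no small-space algorithm for finding them. Finally, our matching bounds take the worst case over dimensions. For fixed $n$, small $\lambda$, and $r$ between $2^{\Theta(\sqrt{\log n})}$ and $n/4$, a factor of $\log r$ separates Theorems 2 and 3, and closing this gap remains open.

## Appendix A. Proof of Lemma 7

The proof combines averaging over a weakly regular partition (Frieze and Kannan, 1999) with the random projection argument for approximate rank (see Alon et al., 2013). Fix $\delta\in(0,1/2]$.

### A.1 Averaging

Let $\Pi$ project onto the span of the right singular vectors of $M$ whose singular values exceed $\delta\sqrt{mn}$. This space has dimension at most $\delta^{-2}$. The rows of $M\Pi/\sqrt n$ lie in its unit ball, which can be covered by at most $N=(3/\delta)^{1/\delta^2}$ balls of radius $\delta$.

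Group the rows according to such a cover, and let $P$ be the orthogonal projection that averages within the groups. A mean minimizes the sum of squared distances, so $|(I-P)M\Pi|_F\le\delta$. Also $|M(I-\Pi)|_2\le\delta$. Thus $|(I-P)M|_2\le2\delta$.

Construct $Q$ for the columns in the same way, and set $M_1=PMQ$. Then $M_1\in\mathcal B$ has at most $N$ distinct rows and at most $N$ distinct columns, and
$$
|M_1-M|_2\le4\delta,\qquad|M_1|_F\le|M|_F,\qquad|M_1|_*\le|M|_*.
$$

### A.2 Random Projection

Write $(M_1)_{ij}=\langle a_i,b_j\rangle$ using the singular value decomposition, as in (5). Replace by zero every vector whose squared norm exceeds $S/\delta^2$. By Markov's inequality, this affects at most a $\delta^2$ fraction of the rows and of the columns. The resulting matrix $M_2\in\mathcal B$ satisfies $|M_2-M_1|_F\le\sqrt2\,\delta$ and $|M_2|_F\le|M|_F$.

At most $2N$ distinct nonzero vectors remain. Put $\theta=\delta^3/S$. The lemma of Johnson and Lindenstrauss (1984), in its inner product form, provides a linear map $\Phi$ into dimension
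$$
d\le C\theta^{-2}\log(2N)\le C_0S^2\delta^{-9}
$$
such that $|\langle\Phi u,\Phi v\rangle-\langle u,v\rangle|\le\theta\|u\|\|v\|$ for all of these vectors $u,v$, including $u=v$. Here $C_0$ is an absolute constant. Define
$$
M'_{ij}=\frac{\langle\Phi a_i,\Phi b_j\rangle}{1+\delta}.
$$
The numerator is within $\delta$ of $(M_2)_{ij}$. Hence $M'\in\mathcal B$, its entries are within $2\delta$ of those of $M_2$, and $|M'|_F\le|M|_F+\delta$. By (5),
$$
|M'|_*\le\frac{1+\theta}{1+\delta}|M|_*\le|M|_*.
$$
The three steps together give $|M'-M|_2\le8\delta$. Since $\mu\le1$ and $|M|_F,|M'|_F\le1$, we get $F(M')\le F(M)+9\delta$.

Now choose $\delta=(C_0S^2/r)^{1/9}$. If $\delta\le1/2$, the matrix $M'$ above has rank at most $r$. Otherwise take $M'=0$, for which $F(0)\le F(M)+1\le F(M)+2\delta$. $\blacksquare$
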